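# Finite Consistency of Contrastive Objectives without Spanning or Representability

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive objectives fit a log-linear model by comparing each observed label with selected alternatives. They are known to agree with maximum likelihood on finite data when the model represents the data exactly and the comparisons span the whole label space. We first replace spanning by a necessary and sufficient condition. We then drop both assumptions. For any data set, polynomially many MAP calls produce a contrastive objective with at most one pair of labels per feature. If the data are representable, its regularized optimum matches maximum likelihood to any prescribed accuracy. In general, with $n$ label variables and $K$ times polynomially many calls, its log-loss is within a factor $O(1+\sqrt{n/(L^*+\log K)})$ of the best log-loss $L^*$. We prove that this factor is optimal among all learners that use MAP calls, and that the optimal deterministic factor is asymptotically $\log|\mathcal Y|/\log K$, where $\mathcal Y$ is the label space.

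## 1. Introduction

The likelihood of a Markov random field contains a sum over exponentially many labels. Pseudo-likelihood (Besag, 1975) and contrastive estimation (Smith & Eisner, 2005) avoid this sum by normalizing over small sets. Vickrey, Lin & Koller (2010) allowed arbitrary sets and proved a finite consistency theorem (their Theorem 1): if the model can *represent* the empirical distribution and the sets *span* the label space, then the contrastive objective and the likelihood have the same maximizers.

Both hypotheses are restrictive. A spanning objective mentions every label, so it is as large as the sum it replaces. Representability can be destroyed by one mislabeled example, after which the theorem gives no information. Vickrey et al. also proposed Contrastive Constraint Generation (CCG), which builds a small objective by maximum a posteriori (MAP) inference, but their theorem does not cover it.

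We strengthen the theorem in two steps. Theorem 1 characterizes the objectives that are finitely consistent. Theorem 2, our main result, applies to every data set. It constructs an objective whose size does not depend on the number of labels, and it bounds the likelihood of the resulting model. Theorem 3 shows that these bounds are essentially the best that MAP inference allows.

## 2. Contrastive Objectives

Labels lie in a finite set $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$. Features $f(x,y)\in\mathbb R^R$ are scaled so that $\|f(x,y)-f(x,y')\|\le1$. The score of a label is $s_x(y)=\theta^Tf(x,y)$, and $P_\theta(y|x)\propto e^{s_x(y)}$. Logarithms are natural.

The data consist of $m$ examples $(x^i,y^i)$ with empirical distribution $\hat P$. Throughout, $x$ ranges over observed inputs, $O_x$ is the set of labels observed with $x$, and $T_x=\mathcal Y\setminus O_x$. The log-loss is

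$$L(\theta)=-\frac1m\sum_i\log P_\theta(y^i|x^i)=H+\sum_x\hat P(x)\,\mathrm{KL}\big(\hat P(\cdot|x)\,\|\,P_\theta(\cdot|x)\big),$$

where $H\ge0$ is the empirical conditional entropy. We call the data *representable* if $\inf L=H$. This covers exact representation by a finite $\theta$ as well as limiting cases such as separable data.

**Definition 1** (Vickrey et al., 2010). *Sets $S_j\subseteq\mathcal Y$ and weights $w_j(x)\ge0$ define the contrastive objective*

$$C(\theta)=\sum_j\ \sum_{i:\,y^i\in S_j}w_j(x^i)\Big(s_{x^i}(y^i)-\log\sum_{y\in S_j}e^{s_{x^i}(y)}\Big).$$

The $j$th summand is a *sub-objective*. We call it a *pair* if $|S_j|=2$. For $\lambda>0$, the *$\lambda$-optimum* of $C$ is the unique maximizer of $C(\theta)/m-\frac\lambda2\|\theta\|^2$.

**Definition 2.** *A MAP call takes $x$, $\theta$ and functions $u_l:\mathcal Y_l\to\mathbb R\cup\{-\infty\}$, none identically $-\infty$. It returns a maximizer of $s_x(y)+\sum_lu_l(y_l)$. A feature call returns $f(x,y)$ for a given $x$ and $y$.*

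A learner sees the data and accesses the model only through these two kinds of calls. Running times refer to real arithmetic.

### 2.1. Related Learning Methods

The log-likelihood is the contrastive objective with the single set $\mathcal Y$. Pseudo-likelihood uses sets in which one variable varies. CCG keeps one set per example and repeatedly adds a MAP label to it.

The unary terms in Definition 2 are the kind used in loss-augmented inference with Hamming loss (Tsochantaridis et al., 2005). Perturb-and-MAP methods draw them at random (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012).

## 3. Theoretical Results

We treat representable data first and arbitrary data second.

### 3.1. Finite Consistency

A *comparison* is a triple $(x,y,y')$ with $y\in O_x$ and $y'\in\mathcal Y$. Its *direction* is $d=f(x,y')-f(x,y)$. The objective $C$ *makes* this comparison if $y,y'\in S_j$ and $w_j(x)>0$ for some $j$. Let $\mathcal K$ be the convex cone generated by the directions of all comparisons, and $\mathcal K_C$ the cone generated by those that $C$ makes.

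**Definition 3.** *$C$ is finitely consistent if, for every sequence $\theta_k$, we have $C(\theta_k)\to\sup C$ exactly when $L(\theta_k)\to\inf L$.*

The next lemma is a limiting form of the ratio-matching argument of Vickrey et al.

**Lemma 1.** *Let the data be representable. If $L(\theta_k)\to H$, then $C(\theta_k)\to\sup C$. If $C(\theta_k)\to\sup C$, then for every comparison made by $C$,*

$$\theta_k^Td\to\log\frac{\hat P(y'|x)}{\hat P(y|x)}\in[-\infty,\infty).$$

*Proof.* Up to an additive constant, $-C(\theta)/m$ equals

$$\sum_{j,x}\hat P(x)\,w_j(x)\,\hat P(S_j|x)\ \mathrm{KL}\big(\hat P(\cdot|x,S_j)\,\|\,P_\theta(\cdot|x,S_j)\big),$$

where terms with coefficient zero are omitted. Every divergence here tends to zero when $P_{\theta_k}\to\hat P$, and such a sequence exists. Hence a sequence maximizes $C$ exactly when all these divergences tend to zero. Both claims follow. ∎

**Theorem 1.** *For representable data, $C$ is finitely consistent if and only if $\mathcal K_C=\mathcal K$.*

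*Proof.* Fix a sequence $\theta_k^*$ with $P_{\theta_k^*}\to\hat P$.

Suppose the cones agree and $C(\theta_k)\to\sup C$. The direction $d$ of any comparison is a finite sum $\sum a_ed_e$, where $a_e>0$ and each $d_e$ is the direction of a comparison made by $C$. By Lemma 1, $\theta_k^Td_e$ and $\theta_k^{*T}d_e$ have the same limit in $[-\infty,\infty)$. The same is therefore true for $d$. So all probability ratios against observed labels converge to their empirical values, and $P_{\theta_k}\to\hat P$. Lemma 1 gives the reverse implication in Definition 3.

Suppose instead that some comparison has direction $d_0\notin\mathcal K_C$. A finitely generated cone is closed, so there is a vector $u$ with $u^Td_0>0$ and $u^Td\le0$ on $\mathcal K_C$. Each term of $C$ has the form $-w\log\sum_de^{\theta^Td}$ with all $d\in\mathcal K_C$. Thus $\theta_k^*+a_ku$ maximizes $C$ in the limit for any $a_k\ge0$. If $a_k$ grows fast enough, then $(\theta_k^*+a_ku)^Td_0\to\infty$, and the probability of an observed label tends to zero. ∎

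Spanning implies $\mathcal K_C=\mathcal K$. Indeed, it joins $y$ to $y'$ by a chain of comparisons through observed labels, and their directions telescope. Taking constant sequences then recovers the theorem of Vickrey et al.

The cone condition can be much weaker than spanning. If a finite $\theta$ represents the data, then $\mathcal K$ is a subspace, and at most $R$ pairs generate it.

For separable data, however, every label may be needed. Take one example with $f(x,y^1)=0$, and give the other labels features $\frac12(-1,\cos\varphi_y,\sin\varphi_y)$ with distinct angles. Each of these spans an extreme ray of $\mathcal K$. A small objective therefore needs a rule for choosing among its maximizing sequences. We use the $\lambda$-optimum.

### 3.2. Arbitrary Data

Fix $B\ge1$ and let $L^*=\min_{\|\theta\|\le B}L(\theta)$.

**Theorem 2.** *Let $2\le K\le|\mathcal Y|$ be an integer and let $\varepsilon,\delta\in(0,1)$. There are a deterministic and a randomized algorithm that, for every model and data set, output $\lambda>0$ and a contrastive objective of at most $R$ pairs. The $\lambda$-optimum $\hat\theta$ of this objective satisfies the following bounds.*

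*i. For the deterministic algorithm,*
$$L(\hat\theta)\le\frac{\log|\mathcal Y|}{\log K}\,L^*+\varepsilon.$$

*ii. For the randomized algorithm,*
$$L(\hat\theta)\le8\left(1+\sqrt{\frac n{L^*+\log K}}\right)L^*+\varepsilon.$$

*iii. For both algorithms,*
$$L(\hat\theta)-H\le2|\mathcal Y|\,(L^*-H)+\varepsilon.$$

*The randomized bounds hold together with probability at least $1-\delta$. Each algorithm makes $K\cdot\mathrm{poly}(n,m,R,1/\delta,\log(B/\varepsilon))$ calls. Its remaining running time is polynomial in this number and $\sum_l|\mathcal Y_l|$.*

The proof occupies Sections 4 and 5. When each input has a single observed label, $H=0$, so parts i and ii are relative bounds on the divergence from the data. Part iii yields finite consistency at polynomial cost.

**Corollary 1.** *Suppose the data are representable and all feature values are integer multiples of $1/G$, for an integer $G\ge1$. Then a deterministic algorithm with $\mathrm{poly}(n,m,R,\log G,\log|\mathcal Y|,\log(1/\varepsilon))$ calls finds $\lambda$ and at most $R$ pairs whose $\lambda$-optimum satisfies $L(\hat\theta)\le\inf L+2\varepsilon$.*

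*Proof.* Put $a=\log(2m|\mathcal Y|^2/\varepsilon)$. For each comparison, require $\theta^Td=\log(\hat P(y'|x)/\hat P(y|x))$ if $y'\in O_x$, and $\theta^Td\le-a$ otherwise.

This system is feasible. Along a representing sequence, the equalities hold in the limit and the left sides of the inequalities tend to $-\infty$. The range of a linear map is closed, so a correction tending to zero makes the equalities exact.

A feasible linear system has a solution obtained from a nonsingular square subsystem by setting the other coordinates to zero. By Cramer's rule, this solution has norm at most $B=(RG)^{R+1}a$. Hence $L^*-H\le|\mathcal Y|e^{-a}\le\varepsilon/(2|\mathcal Y|)$. Apply part iii with $K=2$. ∎

## 4. Choosing the Weights

Lemma 3 of Vickrey et al. weights all pairs of labels so that the contrastive gradient equals the likelihood gradient. We extend their construction to other gradients and then make it sparse.

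Call a family $Q=(Q_x)$ of distributions on $\mathcal Y$ *admissible at $\theta$* if the restriction of each $Q_x$ to $O_x$ is a nonnegative multiple of $e^{s_x}$. The admissible families form a convex set. Define

$$v(Q)=\sum_x\hat P(x)\Big(E_{\hat P(\cdot|x)}f(x,\cdot)-E_{Q_x}f(x,\cdot)\Big).$$

Our scaling of the features gives $\|v(Q)\|\le1$.

**Lemma 2.** *If $Q$ is admissible at $\theta$, there is a contrastive objective of at most $R$ pairs whose $\lambda$-optimum satisfies*
$$\|\hat\theta-\theta\|\le\|v(Q)-\lambda\theta\|/\lambda.$$
*It can be computed in time polynomial in $R$, $m$ and the support sizes of $Q$.*

*Proof.* Fix $x$ and drop it from the notation. Summing over unordered pairs,

$$E_{\hat P}f-E_Qf=\sum_{\{y,y'\}}\big(\hat P(y)Q(y')-\hat P(y')Q(y)\big)\big(f(y)-f(y')\big).$$

Only pairs that meet $O_x$ contribute, so assume $y\in O_x$. With weight $w$ at $x$, the sub-objective $\{y,y'\}$ contributes to $\nabla C/m$ the vector $\hat P(x)$ times

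$$w\,\frac{\hat P(y)e^{s(y')}-\hat P(y')e^{s(y)}}{e^{s(y)}+e^{s(y')}}\,\big(f(y)-f(y')\big).$$

Take $w=Q(y')(1+e^{s(y)-s(y')})\ge0$. This reproduces the corresponding term of the first display: by admissibility if $y'\in O_x$, and because $\hat P(y')=0$ otherwise.

Thus $v(Q)$ is a nonnegative combination of gradients of pairs. Carathéodory's theorem for cones, carried out by Gaussian elimination, leaves at most $R$ of them. The regularized objective is $\lambda$-strongly concave and has gradient $v(Q)-\lambda\theta$ at $\theta$, which gives the bound. ∎

In particular, take $\theta$ to be the regularized maximum likelihood estimate and $Q=P_\theta$. Then $R$ pairs reproduce that estimate exactly, on any data set. The difficulty lies in finding good pairs with few calls.

## 5. Generating Sub-objectives

We treat the observed labels exactly and summarize the others by a short weighted list.

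### 5.1. A Surrogate Loss

Let $\Phi_x(\theta)=\log\sum_{y\in T_x}e^{s_x(y)}$. For a temperature $t\ge1$, we replace $\Phi_x$ by a function of the form

$$A_x(\theta)=t\log\max_\sigma\sum_{(y,b)\in\sigma}b\,e^{s_x(y)/t}.\tag{1}$$

Here $\sigma$ ranges over a finite family of nonempty lists of labels $y\in T_x$ with weights $b>0$. If $T_x$ is empty, we set $e^{A_x}=e^{\Phi_x}=0$ and ignore all conditions on $A_x$ below. The surrogate loss is

$$U(\theta)=\sum_x\hat P(x)\Big[\log\Big(\sum_{y\in O_x}e^{s_x(y)}+e^{A_x(\theta)}\Big)-E_{\hat P(\cdot|x)}s_x\Big].$$

**Lemma 3.** *Let $c,r\ge1$ and $a\ge0$.*

*i. If $A_x(\theta)\ge\Phi_x(\theta)$ for all $x$, then $U(\theta)\ge L(\theta)$.*

*ii. If $A_x(\theta)\le\Phi_x(\theta)+\log c$ for all $x$, then $U(\theta)-H\le c\,(L(\theta)-H)$.*

*iii. If $A_x(r\theta)\le r\Phi_x(\theta)+a+\log c$ for all $x$, then $U(r\theta)\le c\,(rL(\theta)+a)$.*

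*Proof.* The value of $U$ increases with each $A_x$ and equals $L$ when $A_x=\Phi_x$. This proves i. Next,

$$U-H=\sum_x\hat P(x)\Big[\mathrm{KL}\big(\hat P(\cdot|x)\,\|\,P_\theta(\cdot|x,O_x)\big)+\log\Big(1+\frac{e^{A_x}}{\sum_{O_x}e^{s_x}}\Big)\Big].$$

Since $\log(1+cz)\le c\log(1+z)$, adding $\log c$ to every $A_x$ multiplies $U-H$ by at most $c$. This proves ii.

As $H\ge0$, the same operation multiplies $U$ by at most $c$. So for iii we may assume $c=1$, and the claim follows from

$$\sum_{O_x}e^{rs_x}+e^a\Big(\sum_{T_x}e^{s_x}\Big)^r\le e^a\Big(\sum_{\mathcal Y}e^{s_x}\Big)^r.\qquad∎$$

### 5.2. Lists of Best Labels

The deterministic algorithm takes $t=\log|\mathcal Y|/\log K$. Its lists are the nonempty subsets of $T_x$ of size at most $K$, with unit weights.

**Lemma 4.** *For these lists, $\Phi_x(\theta)\le A_x(\theta)\le\Phi_x(\theta)+\log|\mathcal Y|$ and $A_x(t\theta)\le t\Phi_x(\theta)$.*

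*Proof.* Let $z(y)=e^{s_x(y)/t}$ on $T_x$ and $z(y)=0$ on $O_x$. Let $z_K$ be the $K$th largest entry of $z$. Since $z\le z_K\mathbf 1+(z-z_K)_+$ and $|\mathcal Y|^{1/t}=K$,

$$\|z\|_t\le Kz_K+\|(z-z_K)_+\|_1=\text{the sum of the $K$ largest entries of }z.\tag{2}$$

This gives $\Phi_x\le A_x$. Also $A_x\le\max_{T_x}s_x+t\log K\le\Phi_x+\log|\mathcal Y|$. The last claim holds because each list is a subset of $T_x$. ∎

Inequality (2) also gives a guarantee for the unit-weight objectives used in CCG.

**Corollary 2.** *Let $C$ have, for each $x$, one set $S_x\supseteq O_x$ of weight one at $x$ and zero elsewhere. Suppose $C(\theta)\ge\sup C-m\varepsilon$ and each $S_x$ contains $K$ highest-scoring labels under $\theta$. Then $L(t\theta)\le t(\inf L+\varepsilon)$.*

*Proof.* Applying (2) to $z=e^{s_x}$ gives $L(t\theta)\le-tC(\theta)/m$. Moreover $-C/m\le L$ everywhere. ∎

### 5.3. Lists of Perturbed Labels

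Randomization allows a much lower temperature. Let $F$ and $F_{l,a}$, for $l\le n$ and $a\in\mathcal Y_l$, be independent with $\Pr(F\le z)=e^{-1/z}$ for $z>0$. Put $W(y)=\prod_lF_{l,y_l}$. For $0<p<1$, write $\|X\|_p=(EX^p)^{1/p}$ and

$$g(p)=\|F\|_p=\Gamma(1-p)^{1/p}.$$

Multiplying distribution functions shows that

$$\max_ac_aF_{l,a}\ \text{ has the law of }\ \Big(\sum_ac_a\Big)F\qquad\text{for constants }c_a\ge0.\tag{3}$$

The lower bound in part i below is Proposition 4 of Balog et al. (2017). Part ii determines how many samples we need. Its proof uses the tensorization argument from the theory of hypercontractivity (Bonami, 1970).

**Lemma 5.** *Let $c:\mathcal Y\to[0,\infty)$, $M=\max_yc(y)W(y)$ and $\nu_p=\|M\|_p/g(p)^n$. For $0<p\le p'<1$:*

*i. $\sum_yc(y)\le\nu_p\le\min\big\{(\sum_yc(y)^p)^{1/p},\ |\mathcal Y|\max_yc(y)\big\}$.*

*ii. $\nu_{p'}\le\nu_p$.*

*Proof.* The first upper bound follows from $M^p\le\sum_yc(y)^pW(y)^p$. The second follows from $M\le(\max c)\prod_l\max_aF_{l,a}$ and (3).

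We prove the other claims by induction on $n$, the case $n=0$ being trivial. Let $\omega$ collect the variables with $l<n$, and $\omega'$ those with $l=n$. Write $M=\max_aM_a(\omega)F_{n,a}$, where $M_a$ is the corresponding maximum over labels with $y_n=a$. By (3) and the reverse Minkowski inequality for $p<1$,

$$\|M\|_p=g(p)\Big\|\sum_aM_a\Big\|_p\ge g(p)\sum_a\|M_a\|_p.$$

The lower bound in i follows by induction.

Let $\rho=g(p')/g(p)$. For fixed $\omega$, (3) gives $\|M\|_{p',\omega'}=\rho\|M\|_{p,\omega'}$. For fixed $\omega'$, $M$ is a maximum of the original form in $n-1$ variables. Minkowski's integral inequality and the induction hypothesis therefore give

$$\|M\|_{p'}=\rho\,\big\|\|M\|_{p,\omega'}\big\|_{p',\omega}\le\rho\,\big\|\|M\|_{p',\omega}\big\|_{p,\omega'}\le\rho^n\|M\|_p.\qquad∎$$

The randomized algorithm sets

$$t=\max\Big\{4,\,2\sqrt{\tfrac n{\log K}}\Big\},\qquad\lambda=\frac\varepsilon{(tB)^2},\qquad J=\Big\lceil100\,t^2K\Big(\frac m\delta+R\log\big(1+\tfrac{12}\lambda\big)\Big)\Big\rceil.$$

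It draws independent copies $W_1,\dots,W_J$ of $W$ once, and uses

$$A_x(\theta)=\frac13+t\log\left(\frac1{J\,\Gamma(1-1/t)^n}\sum_{k=1}^J\max_{y\in T_x}\big(e^{s_x(y)}W_k(y)\big)^{1/t}\right).$$

This has the form (1), with a list holding one label for each $k$.

**Lemma 6.** *Fix $\theta^*$ and $r\in[2,t]$ in advance. Put $a_r=2n/r$ for $r<t$, and $a_t=0$. With probability at least $1-\delta$, the following hold for all $x$:*

*i. $A_x(\theta)\ge\Phi_x(\theta)$ whenever $\|\theta\|\le1/\lambda$.*

*ii. $A_x(\theta^*)\le\Phi_x(\theta^*)+\log(2|\mathcal Y|)$.*

*iii. $A_x(r\theta^*)\le r\Phi_x(\theta^*)+a_r+\log2$.*

*Proof.* Apply Lemma 5 with $c=e^{s_x}$ on $T_x$ and $c=0$ elsewhere. Let $\bar A_x(\theta)=\log\nu_{1/t}$. Then

$$\Phi_x\le\bar A_x\le\Phi_x+\log|\mathcal Y|.$$

We use the series $\log\Gamma(1-p)=\gamma p+\sum_{k\ge2}\zeta(k)p^k/k$. It gives $0\le\log g(p)-\gamma\le2p$ for $p\le1/2$. Since $\|M\|_{1/t}\le\|M\|_{1/r}$, Lemma 5.i yields

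$$\bar A_x(r\theta)\le r\Phi_x(\theta)+n\log\frac{g(1/r)}{g(1/t)}\le r\Phi_x(\theta)+a_r.$$

It remains to show that $A_x\ge\bar A_x$ on the ball, and that $A_x\le\bar A_x+\log2$ at $\theta^*$ and $r\theta^*$.

Let $X=M^{1/t}/E[M^{1/t}]$ and let $\bar X$ be its average over the $J$ draws. Then $A_x-\bar A_x=\frac13+t\log\bar X$. By Lemma 5.ii,

$$\log EX^2\le n\log\frac{\Gamma(1-2/t)}{\Gamma(1-1/t)^2}=\frac n{t^2}\sum_{k\ge2}\frac{\zeta(k)(2^k-2)}{k\,t^{k-2}}\le\frac{4n}{t^2}\le\log K.$$

Here the sum decreases in $t$, and at $t=4$ it equals $16\log(\Gamma(1/2)/\Gamma(3/4)^2)<3$.

*Upper deviations.* At a fixed $\theta$, Chebyshev's inequality gives $\Pr(\bar X>1+\frac1{3t})\le9t^2K/J\le0.09\,\delta/m$. Outside this event, $A_x-\bar A_x\le\frac23<\log2$. Two points and at most $m$ inputs give total failure probability at most $0.18\,\delta$.

*Lower deviations.* Since $X\ge0$, we have $Ee^{-zX}\le e^{-z+z^2K/2}$ for $z\ge0$. Chernoff's method, as in Maurer (2003), gives

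$$\Pr\big(\bar X<1-\tfrac1{7t}\big)\le e^{-J/(98t^2K)}.$$

Outside this event, $A_x-\bar A_x\ge\frac16$, because $1-\frac1{7t}\ge e^{-1/(6t)}$. The ball has a $\frac16$-net of size at most $(1+12/\lambda)^R$. A union bound over this net and all inputs gives failure probability at most $me^{-m/\delta}\le\delta/e$.

Finally, when $\theta$ moves by a distance $h$, the changes in the scores $s_x(y)$ all lie in an interval of length $h$. The changes in $A_x$ and $\bar A_x$ lie in the same interval. So $A_x-\bar A_x$ is 1-Lipschitz, and it is nonnegative on the whole ball. ∎

### 5.4. Constraint Generation

Both algorithms now proceed in the same way. Set $\lambda=\varepsilon/(tB)^2$, $\eta=\lambda\varepsilon/8$ and $h=\lambda\eta^2/6$. Let $\theta^\circ$ minimize $\Psi(\theta)=U(\theta)+\frac\lambda2\|\theta\|^2$.

Fixing one list for each input turns $U$ into a smooth convex function $U_\sigma$, and $U=\max_\sigma U_\sigma$. Differentiation shows that

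$$\nabla U_\sigma(\theta)=-v(Q)\tag{4}$$

for some $Q$ that is admissible at $\theta$ and supported on observed and listed labels. In particular $U$ is 1-Lipschitz, as is $L$.

**Initialization.** Start the central-cut ellipsoid method from the ball of radius $2/\lambda$ about the origin. Each step encloses half of the current ellipsoid in a new ellipsoid, multiplying the volume by at most $e^{-1/(2R+2)}$ (Grötschel et al., 1988).

**Finding lists.** At the current center $\theta_k$, find lists $\sigma_k$ attaining the maxima in (1). To do so, classify the labels in $T_x$ by their longest prefix shared with a member of $O_x$. This splits $T_x$ into at most $n|O_x|$ product sets, and one MAP call optimizes over each. The perturbed lists thus cost $O(nmJ)$ calls. For the $K$ best labels, repeatedly remove the best one and split what remains of its product set (Lawler, 1972). This costs $O(nmK)$ calls.

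**Cutting.** Cut with the subgradient $g_k=\nabla U_{\sigma_k}(\theta_k)+\lambda\theta_k$. Stop if $g_k=0$ or once the number of steps exceeds $(2R+2)R\log(2/(\lambda h))$. Let $\theta'$ be the visited center with the smallest value of $\Psi$.

**Building the objective.** Consider families $Q$ that are admissible at $\theta'$ and supported on observed or listed labels. Minimize $\|v(Q)-\lambda\theta'\|$ over them, to accuracy $\eta$. This is a least-squares problem over a product of simplices, so it takes polynomial time. Apply Lemma 2 to the result.

**Lemma 7.** *The $\lambda$-optimum of the resulting objective satisfies $\|\hat\theta-\theta^\circ\|\le\varepsilon/2$.*

*Proof.* Let $\tilde\theta$ minimize $\tilde\Psi=\max_kU_{\sigma_k}+\frac\lambda2\|\cdot\|^2$. At each $\theta_k$, the functions $\Psi$ and $\tilde\Psi$ have the same value and share the subgradient $g_k$.

Consider either function. Its minimizer has norm at most $1/\lambda$, and it is 3-Lipschitz on the initial ball. If some $g_k=0$, then $\theta'$ is its minimizer. Otherwise the last ellipsoid has smaller volume than a ball of radius $h$. So some point $z$ within $h$ of the minimizer was cut off, which means $g_k^T(z-\theta_k)\ge0$ for some $k$. The value at $\theta_k$, and hence at $\theta'$, is then within $3h$ of the minimum. Strong convexity gives

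$$\|\theta'-\theta^\circ\|\le\eta,\qquad\|\theta'-\tilde\theta\|\le\eta.$$

By optimality, $-\lambda\tilde\theta$ is a convex combination of the gradients $\nabla U_{\sigma_k}(\tilde\theta)$. By (4), $\lambda\tilde\theta=v(\tilde Q)$ for some $\tilde Q$ admissible at $\tilde\theta$ and supported on observed or listed labels.

Keep the mass $\tilde Q_x(O_x)$ but redistribute it within $O_x$ according to $\theta'$. The new family is admissible at $\theta'$. This changes $v$ by at most $\eta$, because the Jacobian of $\theta\mapsto E_{P_\theta(\cdot|x,O_x)}f$ is a covariance matrix of norm at most one. Its residual is therefore at most $(1+\lambda)\eta\le2\eta$, and the algorithm finds a residual of at most $3\eta$. Lemma 2 gives $\|\hat\theta-\theta^\circ\|\le3\eta/\lambda+\eta\le\varepsilon/2$. ∎

*Proof of Theorem 2.* The bounds on calls and time follow from the description above. Let $\theta^*$ attain $L^*$. For the randomized algorithm, work on the event of Lemma 6 with

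$$r=t\ \text{ if }L^*\le\log K,\qquad r=\max\{2,\sqrt{2n/L^*}\}\ \text{ otherwise}.$$

In both cases $2\le r\le t$.

Since $\|\theta^\circ\|\le1/\lambda$, Lemmas 3.i, 4 and 6.i give $L(\theta^\circ)\le U(\theta^\circ)$. By Lemma 7, every $\theta$ with $\|\theta\|\le tB$ satisfies

$$L(\hat\theta)\le\Psi(\theta^\circ)+\varepsilon/2\le U(\theta)+\varepsilon.\tag{5}$$

For part iii, put $\theta=\theta^*$ in (5) and use Lemma 3.ii with $c=2|\mathcal Y|$. For part i, put $\theta=t\theta^*$ and use Lemmas 4 and 3.iii.

For part ii, put $\theta=r\theta^*$. Lemmas 6.iii and 3.iii give $U(r\theta^*)\le2(rL^*+a_r)$. If $L^*\le\log K$, this equals $L^*\max\{8,4\sqrt{n/\log K}\}$. Otherwise it is at most $4L^*+4\sqrt{2nL^*}$. Since $\max\{L^*,\log K\}\ge(L^*+\log K)/2$, each expression is within the stated bound. ∎

## 6. Lower Bounds

We now consider arbitrary learners that output a weight vector, whether or not they are contrastive. Let $\mathcal Y=\{0,1\}^n$ and $R=n$, with $n$ sufficiently large. The learner makes at most $K$ calls, where $n\le K\le e^{n/10^6}$. MAP ties are broken lexicographically.

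The features below have diameter at most $2\sqrt n$, and the competing weight vectors have norm at most $2n^{3/2}$. After rescaling, $B=4n^2$ therefore suffices.

The construction hides many competing labels behind one of $n$ features. A learner that knew which feature could suppress them cheaply, but suppressing all $n$ features is expensive.

**Decoys.** Let $\mu$ be the uniform measure on $\mathcal Y$. Given $\beta\in[e^{-n/5},1]$, put $N=\lceil2(n+1)^2/\beta\rceil$. There are disjoint sets $E_1,\dots,E_n\subseteq\mathcal Y\setminus\{0\}$, each of size at most $N$, such that each meets every halfspace of measure at least $\beta$.

To see this, construct them in turn as random nets (Haussler & Welzl, 1987). At each stage at most $1+nN\le\beta2^{n-1}$ labels are unavailable. So $N$ uniform draws miss the available part of a given such halfspace with probability at most $e^{-(n+1)^2}$. By Sauer's lemma, there are at most $2^{(n+1)^2}$ halfspaces.

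**Models.** In the *base model*, an input $x_a$ has features

$$f(x_a,0)=0,\qquad f(x_a,y)=-e_i\ \text{ for }y\in E_i,\qquad f(x_a,y)=-\mathbf 1\ \text{ otherwise}.$$

For $j\le n$ and $Z\subseteq\mathcal Y$, *model $(j,Z)$* gives feature $-e_j$ to those labels of $Z$ that had feature $-\mathbf 1$. The data, and the features at all other inputs, are the same in every model. Write $\ell_a(\theta)=-\log P_\theta(0|x_a)$ and $\bar\theta=\frac1n\sum_i\theta_i$.

**Lemma 8.** *Each call to the base model determines a label $y$ and a halfspace $V$ with $\mu(V)<\beta$, such that model $(j,Z)$ gives the same answer whenever $Z$ misses $V\cup\{y\}$.*

*Proof.* Only calls at $x_a$ matter. For a feature call, take the queried label and $V=\emptyset$.

For a MAP call, let $u(y)=\sum_lu_l(y_l)$. Replace $-\infty$ by a very negative number, and add a tiny linear term implementing the tie-breaking rule. We may then assume that $u$ is affine and that no model has ties. Let $y$ be the base answer, and put

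$$V=\{y':u(y')>\min_i\max_{E_i}u\}.$$

This halfspace misses some $E_i$, so $\mu(V)<\beta$. If $Z$ misses $V\cup\{y\}$, then $y$ keeps its score, and every altered label scores no higher than the best label of $E_j$. Hence $y$ remains the answer. ∎

**Lemma 9.** *Let $\beta=K^{-5}$ and $\Lambda=\frac14\sqrt{n\log K}$. For every randomized learner, there is a model $(j,Z)$ on which its output satisfies $\max\{\ell_a(\theta),\bar\theta\}\ge\Lambda/10$ with probability at least $3/4$.*

*Proof.* Fix the learner's coins and let $\theta$ be its output on the base model. Choose $j$ and $z\in\mathcal Y$ uniformly. Let $I$ contain each coordinate independently with probability $p=\sqrt{(\log K)/n}$. Let $Z$ be the subcube of labels that agree with $z$ outside $I$.

The subcube meets a halfspace $\{u>c\}$ exactly when its $u$-maximizing corner does. The coordinates of this corner are independent, and each takes its preferred value with probability $(1+p)/2$. Its density with respect to $\mu$ thus has second moment $(1+p^2)^n\le K$. By Cauchy–Schwarz, $Z$ meets a halfspace of measure at most $\beta$ with probability at most $\sqrt{\beta K}=K^{-2}$. A single label is also such a halfspace. By Lemma 8, the whole run is unchanged with probability at least $1-2/K$.

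Chebyshev's inequality gives $|I|\ge np/2$ with probability at least $1-4/(np)$. We have $np\ge1000\log K$ and $1+nN\le K^9$. So on this event at least $2^{np/2}-K^9\ge e^\Lambda$ labels have feature $-e_j$.

Suppose both events occur and $\max\{\ell_a,\bar\theta\}<\Lambda/10$. Since $\ell_a\ge-\theta_i$ for all $i$ and $\ell_a\ge\Lambda-\theta_j$, we get

$$\min_i\theta_i>-\Lambda/10,\qquad\bar\theta<\Lambda/10,\qquad\theta_j>9\Lambda/10.$$

By Markov's inequality applied to $\theta_j+\Lambda/10$, these three conditions hold with probability at most $1/5$ over $j$. The conclusion therefore fails with probability at most $1/5+2/K+4/(np)<1/4$. Average over the coins and fix a suitable $(j,Z)$. ∎

**Theorem 3.** *In the setting of this section, let $\theta$ be the output of any learner.*

*i. If the learner is deterministic, some instance with two examples has*
$$2L^*\le\log K+4\log n\qquad\text{and}\qquad2L(\theta)\ge(n-1)\log2.$$

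*ii. Some instance with two examples has $2L^*\le9\log K$ and, with probability at least $3/4$,*
$$2L(\theta)\ge\tfrac1{40}\sqrt{n\log K}.$$

*iii. Some instance with four examples has $L^*-H\le e^{-n/10^7}$ and, with probability at least $3/4$,*
$$L(\theta)-H\ge\tfrac1{30}.$$

*Proof.* Fix a label $y^+\ne0$. For i and ii, introduce an input $x_b$ with feature $0$ at label $0$, feature $\mathbf 1/n$ at $y^+$, and feature $-\mathbf 1$ elsewhere. The examples are $(x_a,0)$ and $(x_b,0)$. Then $2L=\ell_a+\ell_b$, where the loss at $x_b$ satisfies $\ell_b\ge\max\{\bar\theta,0\}$.

In model $(j,Z)$, consider $\theta^*=\log(nN)\mathbf 1+ne_j$. At $x_a$, the decoys have total unnormalized probability at most one, and every other nonzero label scores at most $-n$. So $\ell_a(\theta^*)\le\log3$. Similarly $\ell_b(\theta^*)\le\log(nN)+2$. Hence

$$2L^*\le\log(nN)+4.\tag{6}$$

For i, take $\beta=1/(4K)$ and run the learner on the base model. Let $j$ minimize $\theta_j$, and let $Z$ be the complement of all the sets $V\cup\{y\}$ from Lemma 8. The learner has the same output on model $(j,Z)$. There, at least $\frac34 2^n-K-1-nN\ge2^{n-1}$ labels have feature $-e_j$. Thus

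$$2L(\theta)\ge(n-1)\log2-\theta_j+\bar\theta\ge(n-1)\log2,$$

and (6) gives the bound on $L^*$.

Part ii follows from Lemma 9 and (6) with $\beta=K^{-5}$.

For iii, we may increase $K$ to $e^{n/10^6}$. Take $\beta=K^{-5}$ and $\tau=6\log K$. Change $f(x_b,y^+)$ to $\frac{\log2}{n\tau}\mathbf 1$, and add two copies of $(x_b,y^+)$ to the data. The model ratio of $y^+$ to $0$ at $x_b$ is now $2^{\bar\theta/\tau}$, while the empirical ratio is $2$. The vector $(\tau-2)\mathbf 1+2ne_j$ matches this ratio exactly. Bounding its mass on unobserved labels gives

$$L^*-H\le nNe^{2-\tau}+2^{n+1}e^{-2n}\le e^{-n/10^7}.$$

Now apply Lemma 9, noting that $\Lambda/10=25\log K\ge2\tau$. If $\ell_a\ge\Lambda/10$, then $L(\theta)-H\ge\Lambda/40\ge1/30$. If $\bar\theta\ge2\tau$, the model ratio at $x_b$ is at least $4$, so

$$L(\theta)-H\ge\tfrac34\,\mathrm{KL}\big((\tfrac13,\tfrac23)\,\|\,(\tfrac15,\tfrac45)\big)>\tfrac1{30}.\qquad∎$$

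On these instances, with $\varepsilon=e^{-n}$ and constant $\delta$, Theorem 2 uses $K\cdot\mathrm{poly}(n)$ calls. Once the budget exceeds a fixed power of $n$, the two theorems compare as follows.

- **Deterministic learners.** The factor $\log|\mathcal Y|/\log K$ is optimal up to a constant. Its leading constant is also optimal when $\log K/\log n\to\infty$.
- **Randomized learners.** Theorem 2.ii is optimal up to a constant at every loss level $\ell$ from $1/\mathrm{poly}(n)$ to $n/10^6$. For $\ell\ge5\log K$, apply Theorem 3.ii with the larger budget $e^{\ell/5}$. This gives $L^*\le\ell$ and $L(\theta)=\Omega(\sqrt{n\ell})$. For smaller $\ell$, pad the data to $m$ examples with a third input whose observed label has feature $0$ and whose other labels have feature $-\mathbf 1$. Then $L^*\le9(\log K)/m+e^{-n}$ and $L(\theta)\ge\sqrt{n\log K}/(40m)$.
- **Nearly representable data.** The factor in Theorem 2.iii must be exponential in $n$, although we do not determine the best base. Representable data can be fitted with polynomially many calls (Corollary 1), while data within $e^{-\Omega(n)}$ of the model can require exponentially many.

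## 7. Discussion and Related Work

The closest earlier result is Theorem 1 of Vickrey et al. (2010). Dawid et al. (2012) characterize proper scoring rules that are local with respect to a graph on the labels, and Liang & Jordan (2008) study the asymptotic efficiency of composite likelihoods. Finite-sample bounds for pseudo-likelihood and its block versions are given by Koehler et al. (2023), Li et al. (2024) and Daskalakis et al. (2025). Those bounds rely on functional inequalities for the model or on bounded interactions. Theorem 2 uses MAP calls in place of such conditions and assumes nothing about the origin of the data. The separation argument in Theorem 1 parallels the theory of directions of recession for exponential families (Geyer, 2009).

Estimating sums by randomly perturbed optimization has a long history. Barvinok & Samorodnitsky (2007), Hazan & Jaakkola (2012) and Kuck et al. (2018) bound counts or partition functions by expected maxima, and the moment bound behind $a_r$ is of the kind used in that literature. Hazan & Jaakkola and Shpakova & Bach (2016) train models with such upper bounds. Balog et al. (2017) introduced the Fréchet bound of Section 5.3. Our analysis applies it only to unobserved labels, controls its sampling cost, and compares it with the likelihood at a rescaled weight vector. This gives an error proportional to $L^*$ while retaining consistency on representable data. We know of no earlier matching bounds for likelihood fitting from MAP calls. Hiding a large set from an oracle is a classical device in lower bounds for volume computation (Elekes, 1986).

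Our results have three limitations. The algorithms need exact MAP inference with unary terms at every weight vector they visit. Their objectives depend on the data, as those of CCG do, and the final weights are chosen only after the search for labels ends. Finally, the lower bounds concern black-box access, so particular model families may admit better guarantees.
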